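\documentclass{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Scaled relative graphs and spectral sets]{Scaled Relative Graphs, Spectral Sets and the Cost of Binary Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a compact, hyperbolically convex set that is symmetric about the real axis. We ask when the Crouzeix inequality $\norm{F(T)}\le K\max_X\norm{F}$ holds, with a single constant, for all rational $F$ and all bounded linear Hilbert space operators $T$ whose scaled relative graph and spectrum lie in $X$. We give a necessary and sufficient condition when the boundary of $X$ meets the real axis in finitely many points, and does so non-tangentially. The relative depth of $X$ at successive scales above each such point defines a list of prices. The inequality holds exactly when binary search with these prices has bounded worst-case cost. For piecewise smooth sets, with tangencies now allowed, the condition is that at each real boundary point some boundary arc is perpendicular to the real axis and none is tangent to it.
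\end{abstract}

\maketitle

\section{Introduction}

The scaled relative graph (SRG) of Ryu, Hannah and Yin \cite{RHY} represents a class of operators by a region of the complex plane. Its appeal, both in optimization and in feedback analysis \cite{CFS}, is that one can then reason about operators as though they were complex numbers. For linear operators, Pates \cite{Pates} showed that the SRG is a numerical range drawn in hyperbolic geometry. He obtained counterparts of the Toeplitz--Hausdorff theorem, of spectral inclusion and of Hildebrandt's theorem. The same set has been studied by Lakos \cite{Lakos} under the name of the conformal range.

The strongest sense in which the numerical range reduces operators to numbers is Crouzeix's inequality \cite{Cro}. It says that the norm of any rational function of an operator is at most a constant times the maximum of that function on the numerical range. The best constant was recently shown to be $2$ \cite{Jin,LS}, also for matrix valued functions \cite{OAI}. The corresponding statement for an SRG region would be very useful. It would say that every method built from linear combinations, forward steps and resolvent steps performs on the whole class within a fixed factor of its worst performance on scalars, however many steps are taken. The sum and product rules for the SRG do not give this, since they treat repeated occurrences of an operator as unrelated.

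The purpose of this paper is to determine which regions have this property. We do so for regions whose boundary meets the real axis at finitely many points, non-tangentially. The answer is combinatorial. Above a real boundary point $\xi$, record the distance from $\xi+ie^{-k}$ to the complement of the region, in units of $e^{-k}$. Regard this number as the price of asking whether an unknown integer is at least $k$. Crouzeix's inequality holds throughout the class if and only if, at each $\xi$, the integer can be found at bounded total cost. When the resolvents at the points $\xi$ are bounded by $e^N$, the logarithm of the best constant is comparable, up to additive constants, to the cost of searching the first $N$ scales.

An SRG region is an intersection of disks of the Riemann sphere on which von Neumann's inequality holds, and such intersections have been studied extensively. Badea, Beckermann and Crouzeix \cite{BBC} treat finitely many disks, with a constant that grows with their number. Dritschel, Est\'evez and Yakubovich \cite{DEY} treat finitely many test functions, and exterior disks of a fixed radius. Crouzeix and Greenbaum \cite{CG19,CG26} obtain a constant from the integral of a lower bound for the double layer kernel, and Putinar and Tsikalas \cite{PT} give complete bounds for two disks and for domains with analytic boundary. These are sufficient conditions. In our problem there are infinitely many disks, their radii shrink to zero at the real axis, and the integral in question can diverge. In the opposite direction, it is classical that conditional bases produce sectorial operators without a bounded $H^\infty$ calculus \cite{MY,BC}. Our result locates the transition between these two kinds of behaviour.

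Section~\ref{sec:2} collects the definitions. Section~\ref{sec:31} states the main theorem, illustrates it and proves it. Section~\ref{sec:32} settles the question for piecewise smooth regions, including those that are tangent to the real axis, and hence for all semialgebraic regions.

\section{Notation and preliminaries}\label{sec:2}

\subsection{Basic notation}

Operators are bounded and linear, and act on non-zero complex Hilbert spaces. The spectrum of $T$ is $\sigma(T)$. If $F=(F_{jk})$ is a square matrix of functions holomorphic near $\sigma(T)$, then $F(T)$ is the block operator $(F_{jk}(T))$. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the region under discussion, but on nothing else.

\subsection{The scaled relative graph}\label{sec:22}

The SRG of $T$ is
\[
\SRG(T)=\{z\in\C:\ |z|=\norm{T\x},\ \re z=\re\langle T\x,\x\rangle\text{ for some unit vector }\x\}.
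\]
Put $f(z)=(|z|^2,\re z)$. This map differs by a projective transformation from the Beltrami--Klein mapping used in \cite{HRY,Pates}. It sends the geodesics of the hyperbolic upper half-plane to straight segments. We call $X\subset\C$ a \emph{region} if it is non-empty, compact and symmetric about $\R$, and $f(X)$ is convex. By \cite[Theorem~1]{Pates}, the regions are exactly the closures of the SRGs of operators. To a region we attach the class
\[
\cT(X)=\{T:\ \SRG(T)\cup\sigma(T)\subseteq X\}.
\]
For matrices the condition on the spectrum is redundant. For a real matrix, membership is the same whether the SRG is formed with real or with complex vectors \cite[Theorem~2 and its proof]{Pates}.

A \emph{form} is a function $q(z)=a|z|^2+2b\re z+c$ with $a,b,c\in\R$. We write $q[T]=aT^*T+b(T+T^*)+cI$. Three facts about a region $X$ will be used repeatedly.
\begin{enumerate}[i)]
\item If $\zeta\notin X$, then some form is positive on $X$ and negative at $\zeta$.
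\item If $T\in\cT(X)$ and $q\ge0$ on $X$, then $q[T]\ge0$ and $q[T^*]\ge0$.
\item If $X$ contains a real interval, then it contains the disk with that diameter.
\end{enumerate}
Facts i) and iii) follow from the convexity of $f(X)$. The first claim in ii) holds because $\langle q[T]\x,\x\rangle$ is the value of $q$ at the point of the SRG generated by the unit vector $\x$. For the second, we may assume that $q$ takes a negative value. Then $q[T]\ge0$ is equivalent to $\norm{T-\alpha I}\le r$, to $\pm\re(T-\alpha I)\ge0$, or to $\norm{(T-\alpha I)^{-1}}\le 1/r$. Here $\alpha$ is real, and $\alpha\notin X$ in the last case. Each of these conditions passes to the adjoint.

Write
\[
E=\partial X\cap\R,\qquad d(z)=\min\{1,\dist(z,E)\},
\]
with $d=1$ if $E$ is empty. We call $X$ \emph{transversal} if $E$ is finite and there is a $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:trans}
|\im z|\ge\gamma\, d(z)\quad\text{for all }z\in\partial X.
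\end{equation}
This says only that $\partial X$ approaches the points of $E$ non-tangentially. No smoothness is required, and $X$ may contain real intervals or be multiply connected.

\subsection{Spectral sets}

A compact set $X\supseteq\sigma(T)$ is a \emph{complete $K$-spectral set} for $T$ if
\begin{equation}\label{eq:cr}
\norm{F(T)}\le K\max_{z\in X}\norm{F(z)}
\end{equation}
for all matrix valued rational functions $F$ with poles off $X$. By Runge's theorem one may equally use all $F$ holomorphic near $X$. Von Neumann's inequality says that the closed unit disk is a complete $1$-spectral set for every contraction \cite{Pau}. After a M\"obius transformation, the same holds for $T\in\cT(X)$ and the disk $\{q\ge0\}$ of the Riemann sphere, whenever $q$ is a form that changes sign and is positive on $X$.

For a region $X$ and $N\in\{1,2,\ldots,\infty\}$, let
\[
\cT_N(X)=\{T\in\cT(X):\ \norm{(T-\xi I)\x}\ge e^{-N}\norm{\x}\text{ for all }\xi\in E\text{ and all }\x\}.
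\]
Thus $\cT_\infty(X)=\cT(X)$. Let $K_N(X)$ be the least $K\in[1,\infty]$ for which \eqref{eq:cr} holds for all $T\in\cT_N(X)$. Define $K_N^{\R}(X)$ in the same way, using only real matrices $T$ and scalar rational functions $F$ with real coefficients. We call $X$ a \emph{Crouzeix region} if $K_\infty(X)<\infty$.

\subsection{Binary search with prices}

An unknown integer $n\in\{0,\ldots,N\}$ is to be identified. For $1\le k\le N$, the question `is $n\ge k$?' may be asked at a price $p_k\ge0$. The \emph{search cost} $s(p_1,\ldots,p_N)$ is the smallest worst-case total price over all adaptive strategies. It is zero for the empty list, and otherwise
\[
s(p_1,\ldots,p_N)=\min_k\bigl(p_k+\max\{s(p_1,\ldots,p_{k-1}),\,s(p_{k+1},\ldots,p_N)\}\bigr).
\]
See \cite{LMP} for this problem in computer science. The cost is homogeneous and monotone in the prices. Raising the prices, or appending new ones at either end, increases it by at most the total amount added. With unit prices it equals $\lceil\log_2(N+1)\rceil$.

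\section{Results}\label{sec:3}

\subsection{Connection to binary search}\label{sec:31}

Given a region $X$ and $\xi\in E$, define the prices
\[
w_k(\xi)=e^k\dist\bigl(\xi+ie^{-k},\,\C\setminus X\bigr),\qquad k=1,2,\ldots.
\]
They lie in $[0,1]$ because $\xi\in\partial X$. When $E$ is finite, put
\[
s_N(X)=\max_{\xi\in E}s\bigl(w_1(\xi),\ldots,w_N(\xi)\bigr),\qquad s_\infty(X)=\sup_N s_N(X),
\]
with $s_N(X)=0$ if $E$ is empty.

\begin{theorem}\label{thm:1}
Let $X$ be a transversal region. There is a constant $C$, depending only on $X$, such that for all $N\in\{1,2,\ldots,\infty\}$,
\begin{equation}\label{eq:main}
C^{-1}\exp\bigl(s_N(X)/C\bigr)\le K_N^{\R}(X)\le K_N(X)\le C\exp\bigl(Cs_N(X)\bigr).
\end{equation}
In particular the following are equivalent:
\begin{enumerate}[i)]
\item there is a $K$ such that $X$ is a complete $K$-spectral set for every $T\in\cT(X)$;
\item there is a $K$ such that \eqref{eq:cr} holds for all real matrices in $\cT(X)$ and all real scalar rational functions with poles off $X$;
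\item $s_\infty(X)<\infty$.
\end{enumerate}
\end{theorem}

We look at three examples before turning to the proof.

\begin{example}[Nearly skew operators]\label{ex:1}
Fix $0<\theta<1$, and consider the transversal regions
\[
X=\{z:|z|\le1,\ |\re z|\le\theta|z|\},\qquad X^+=\{z\in X:\re z\ge0\}.
\]
In both cases $E=\{0\}$. The prices of $X$ are bounded away from zero, so $X$ is not a Crouzeix region, however small $\theta$ is. More precisely, $K_N(X)$ grows between two positive powers of $N$. The prices of $X^+$ all vanish, so $X^+$ is a Crouzeix region, however close $\theta$ is to $1$. Thus adding monotonicity to the description of this class restores the inequality.
\end{example}

\begin{example}[The critical cusp]
For non-increasing prices, the search cost is bounded if and only if $p_k=O(1/\log k)$. Necessity follows from $s(p_1,\ldots,p_k)\ge p_k\log_2(k+1)$. For sufficiency, ask the questions $k=2^{2^j}$ for $j=0,1,\ldots$ until the answer is no, and then bisect. The first stage costs $O(\sum_j2^{-j})$. The second uses $O(2^j)$ questions of price $O(2^{-j})$.

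Now let $p(t)=(\log(t+t_0))^{-\beta}$ with $\beta>0$, and consider
\[
X=\{0\}\cup\{z:0<|z|\le1,\ |\re z|\le|z|\,p(\log(1/|z|))\}.
\]
For large $t_0$ we have $p\le1/2$ and $p''\le p$ on $[0,\infty)$. The second inequality is the condition for $f(X)$ to be convex, so $X$ is a transversal region. Its prices are comparable to $p(k)$. Hence $X$ is a Crouzeix region if and only if $\beta\ge1$. The critical width of the cusp at height $y$ is therefore $y/\log\log(1/y)$.
\end{example}

\begin{example}[Scalar analysis of algorithms]
Suppose that a method forms linear combinations of its stored vectors, applies $T$, and applies resolvents of $T$ at points outside $X$, with coefficients that do not depend on the iterates. After $n$ steps its state is $F_n(T)$ times its initial state, where $F_n$ is a matrix valued rational function. Since $zI\in\cT(X)$ for $z\in X$,
\[
\max_X\norm{F_n}\le\sup_{T\in\cT(X)}\norm{F_n(T)}\le K_\infty(X)\max_X\norm{F_n}.
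\]
On a Crouzeix region, scalar analysis therefore gives the worst case up to a factor independent of the method, of $n$ and of the dimension. On any other transversal region there is no such factor. However $s_N(X)\le\lceil\log_2(N+1)\rceil$ always holds, so the loss is at most polylogarithmic in $\max_{\xi\in E}\norm{(T-\xi I)^{-1}}$.
\end{example}

The proof of Theorem~\ref{thm:1} uses three lemmas. The first two bound a function of $T$ by the sum of its contributions from the different scales. A search strategy will then be used to replace this sum by a maximum. The third lemma turns the absence of a cheap strategy into a badly conditioned basis.

The first lemma is a local Crouzeix inequality. It combines the positive kernels of \cite{DD,BBC,CG19} with the argument of Crouzeix and Palencia \cite{CP}, in the form given by Ransford and Schwenninger \cite{RS}. Hyperbolic convexity is what makes the constant absolute.

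\begin{lemma}\label{lem:1}
Let $X$ be a region and $T\in\cT(X)$. Let $D$ be a closed disk such that either
\begin{enumerate}[(a)]
\item its radius is at most half the distance from its centre to $\R$, or
\item its centre is real and $D\cap X=\emptyset$.
\end{enumerate}
If $V$ is a bounded holomorphic matrix function on the complement of a compact set $Z\subseteq D\setminus X$, then $\norm{V(T)}\le29\sup\norm{V}$.
\end{lemma}

\begin{proof}
In both cases $f(D)$ is convex. If $D\cap X=\emptyset$, then some form is positive on $X$ and negative on $D$, and von Neumann's inequality gives the result. So assume that (a) holds and that $z_0\in D\cap X$.

Choose finitely many pairwise non-proportional forms, positive on $X$, such that at each point of $Z$ one of them is negative. Viewed as affine functions of $f(z)$, they define a convex polygon, possibly unbounded. For $\zeta\in Z$, the segment from $f(z_0)$ to $f(\zeta)$ lies in $f(D)$. It leaves the polygon through an edge whose form is negative at $\zeta$. We may therefore discard every form whose edge misses $f(D)$. Call the remaining forms $q_1,\ldots,q_m$, and add $q_0=R^2-|z|^2$, with $R$ so large that $q_0>0$ on $D\cup X$. The bounded open set
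\[
Y=\{z:q_j(z)>0\text{ for }0\le j\le m\}
\]
contains $X$ and misses $Z$.

The upper and lower halves of $Y$ are Jordan domains bounded by finitely many circular arcs and segments. Cauchy's formula holds on each half for bounded holomorphic functions, with non-tangential boundary values. For a bounded holomorphic function on $Y$, the real segments cancel when the two formulas are added. So Cauchy's formula holds on $Y$, with the contour $\Gamma=\partial Y\setminus\R$.

Let $\zeta$ lie on an arc of $\Gamma$ belonging to the form $q$, normalised so that $b^2-ac=1$. The outward unit normal is $\nu=-(a\zeta+b)$. With $R_\zeta=(\zeta I-T)^{-1}$, expanding $q[T]$ about $\zeta$ gives
\[
\mu(\zeta,T):=\frac1{2\pi}\bigl(aI+\nu R_\zeta+\overline{\nu}R_\zeta^*\bigr)=\frac1{2\pi}R_\zeta^*\,q[T]\,R_\zeta\ge0.
\]
By Cauchy's formula,
\[
\int_\Gamma\mu(\zeta,T)\,|d\zeta|=\rho I,\qquad\text{where }\rho=2+\frac1{2\pi}\int_\Gamma a\,|d\zeta|.
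\]

We claim that $\rho\le2+8\pi$. The form $q_0$ has $a<0$ and can be ignored. On any other arc in the upper half-plane, $|a|$ is the curvature and $|a|\le1/\im\zeta$. So the integral of $|a|$ over the arc is at most $\pi$, and also at most the hyperbolic length of the arc. Pass to the Klein disk model centred at the hyperbolic centre of $D$ (or of its reflection). There $D$ lies in the central disk of radius $1/2$. The arcs become distinct straight pieces of the boundary of a convex subset of the unit disk, so their Euclidean lengths sum to at most $2\pi$. Each piece meets the central disk. A piece of length $\ell\le1/4$ thus has hyperbolic length at most $16\ell/7$, while for $\ell>1/4$ we have $\pi\le4\pi\ell$. Each half-plane therefore contributes at most $8\pi^2$ to $\int_\Gamma a\,|d\zeta|$, which proves the claim.

Let $F$ be holomorphic on $Y$, of the same size as $V$, with $\norm{F}\le1$. By positivity, $\Phi=\int_\Gamma F(\zeta)\otimes\mu(\zeta,T)\,|d\zeta|$ has norm at most $\rho$. Moreover $\Phi=F(T)+G(T)^*$, where
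\[
G(z)=\frac1{2\pi}\int_\Gamma F(\zeta)^*\Bigl(a+\frac{\nu}{\zeta-z}\Bigr)|d\zeta|.
\]
The same statements hold with $T$ replaced by any scalar $z\in Y$, so $\norm{G}\le\rho+1$ on $Y$. Let $\kappa$ be the supremum of $\norm{F(T)}$ over all such $F$. It is finite because $\sigma(T)\subset Y$. The identity
\[
F(T)F(T)^*F(T)=F(T)\Phi^*F(T)-(FGF)(T)
\]
gives $\kappa^3\le\rho\kappa^2+(\rho+1)\kappa$. Hence $\kappa\le\rho+1\le29$.
\end{proof}

For the next lemma put $d_N(z)=\max\{e^{-N},d(z)\}$, and define the layers
\[
X_j=\{z\in X:e^{-j-1}<d_N(z)\le e^{-j}\},\qquad j=0,1,\ldots.
\]
These are empty for $j>N$, and a supremum over an empty set is taken to be zero. The proof uses Vitushkin's localisation operator \cite[Chapter~VIII]{Gam}.

\begin{lemma}\label{lem:2}
Let $X$ be a transversal region, $N\in\{1,2,\ldots,\infty\}$ and $T\in\cT_N(X)$. If $F$ is holomorphic near $X$ and vanishes on $E$, then
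\[
\norm{F(T)}\le C\sum_j\sup_{X_j}\norm{F}.
\]
\end{lemma}

\begin{proof}
Suppose first that $N$ is finite. A point $\xi\in E$ cannot belong to $\sigma(T)$, since it would lie in $\partial\sigma(T)$ and so be an approximate eigenvalue. Thus $\norm{(T-\xi I)^{-1}}\le e^N$. It follows that $T\in\cT(X')$, where $X'=\{z\in X:d(z)\ge e^{-N}\}$ is again a region. This is also true for $N=\infty$, when $X'=X$.

We cover the unit neighbourhood of $X$, less $E$ if $N=\infty$, by disks. To a point $z\notin E$ with $d(z)\ge e^{-N}/4$ assign the disk with
\begin{enumerate}
\item centre $z$ and radius $\gamma d(z)/20$, if $|\im z|>\gamma d(z)/10$;
\item centre $\re z$ and radius $\gamma d(z)/4$, otherwise.
\end{enumerate}
If $N$ is finite, add the disks of radius $e^{-N}/2$ centred at the points of $E$. Disks of the first kind satisfy (a) in Lemma~\ref{lem:1}. Those of the second kind miss $\partial X$ by \eqref{eq:trans}, so they either lie in $X$ or miss $X$. The added disks miss $X'$.

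The concentric open disks of half the radius still form a cover, and on each disk $d_N$ is comparable to the radius. For each $j$, select at most $C$ of the half-size disks covering the part of the neighbourhood where $e^{-j-1}<d_N\le e^{-j}$. The selected disks $D$ have bounded overlap, and each meets at most $C$ layers. Take a smooth partition of unity $(\varphi_D)$ subordinate to them, with $|\nabla\varphi_D|\le C/\operatorname{radius}(D)$.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ near $X$, and supported within a small distance $\eps$ of $X$. Put $G=\chi F$ and
\[
V_D(z)=\frac1\pi\int\frac{\varphi_D(\zeta)\,\overline\partial G(\zeta)}{z-\zeta}\,dA(\zeta)
=\varphi_D(z)G(z)-\frac1\pi\int\frac{G(\zeta)\,\overline\partial\varphi_D(\zeta)}{z-\zeta}\,dA(\zeta).
\]
The support of $\overline\partial G$ is compact and misses $X$. So only finitely many $V_D$ are non-zero, and they sum to $G$. Each is holomorphic off a compact subset of $D\setminus X$, and vanishes if $D\subseteq X$. The second formula gives $\sup\norm{V_D}\le C\sup_D\norm{G}$. Lemma~\ref{lem:1}, applied with the region $X'$, yields
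\[
\norm{F(T)}\le C\sum_D\sup\{\norm{F(z)}:z\in D,\ \dist(z,X)\le\eps\}.
\]
Since $F$ vanishes on $E$, the terms are bounded by a fixed multiple of the radii, which are summable. Letting $\eps\to0$ and using dominated convergence completes the proof.
\end{proof}

The trees in the next proof are a weighted version of Littlestone's mistake trees \cite{Lit}. The use of Haar matrices to build conditional bases goes back to Olevski\u{\i} \cite{Ole}.

\begin{lemma}\label{lem:3}
Let $\omega_1,\ldots,\omega_m\in(0,1]$ and $0<\delta\le1/4$. Index the coordinates of $\C^{m+1}$ by $0,\ldots,m$, and let $P_j$ be the projection onto the coordinates $j,\ldots,m$. There are a real invertible matrix $S$ and a diagonal matrix $J$ with diagonal entries $\pm1$ such that
\[
\norm{SP_jS^{-1}-P_j}\le C\delta\omega_j\quad(1\le j\le m),\qquad
\norm{SJS^{-1}}\ge\tfrac25\exp\bigl(\tfrac\delta4s(\omega_1,\ldots,\omega_m)\bigr).
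\]
Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For an interval $Q\subseteq\{0,\ldots,m\}$ with at least two elements, let
\[
\eps(Q)=\min\{\omega_j:j-1,j\in Q\}.
\]
Consider binary trees whose nodes are intervals. The leaves are singletons, and every other node has two children, which are disjoint subintervals of it and need not cover it. For each leaf, add up $\eps$ over its proper ancestors. The smallest of these sums is the \emph{score} of the tree. Let $L(Q)$ be the largest score of a tree whose root is contained in $Q$. For disjoint non-empty subintervals $Q',Q''$ of $Q$,
\begin{equation}\label{eq:L}
L(Q)\ge\eps(Q)+\min\{L(Q'),L(Q'')\}.
\end{equation}

Let $s(Q)$ be the search cost when the unknown is known to lie in $Q$. We show by induction that
\begin{equation}\label{eq:dual}
s(Q)\le4L(Q)+8-4\eps(Q)\qquad\text{when }|Q|\ge2.
\end{equation}
Write $\eps=\eps(Q)$. The questions of price at most $2\eps$ cut $Q$ into consecutive blocks $B_1,\ldots,B_r$, with $r\ge2$. Let $l$ be the first index with $L(B_1\cup\dots\cup B_l)>L(Q)-\eps$. The parts of $Q$ to the left and to the right of $B_l$, when non-empty, have $L\le L(Q)-\eps$. This holds for the left part by the choice of $l$, and for the right part by \eqref{eq:L}. Ask the one or two questions that delimit $B_l$, paying at most $4\eps$, and let $Q'$ be the interval that remains.

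If $Q'$ is a singleton, \eqref{eq:dual} follows from $\eps\le1$. Otherwise the induction hypothesis gives $s(Q')\le4L(Q)+8-8\eps$. Indeed either $Q'=B_l$ and $\eps(Q')>2\eps$, or else $L(Q')\le L(Q)-\eps$ and $\eps(Q')\ge\eps$. This proves \eqref{eq:dual}.

We can therefore fix a tree with score $L\ge s(\omega_1,\ldots,\omega_m)/4-2$. For a leaf $Q$ let $\ve_Q$ be the corresponding coordinate vector. For a node $Q$ with children $Q',Q''$ put
\[
\ve_Q=(\ve_{Q'}+\ve_{Q''})/\sqrt2,\qquad\vh_Q=(\ve_{Q'}-\ve_{Q''})/\sqrt2.
\]
Write $\ve$ for the vector $\ve_Q$ of the root. Then $\ve$ and the $\vh_Q$ form an orthonormal basis for the span of the leaf coordinates. Let $\lambda_Q$ be the sum of $\eps$ over $Q$ and its ancestors. Define $S\vh_Q=e^{\delta\lambda_Q}\vh_Q$, and let $S$ be the identity on the orthogonal complement of the $\vh_Q$.

Fix $j$. The nodes containing both $j-1$ and $j$ form a chain $Q_0\supset\dots\supset Q_l$ descending from the root. If there are none, $S$ commutes with $P_j$. Every other $\vh_Q$, and every coordinate vector that is not a leaf, is an eigenvector of both $S$ and $P_j$. So it suffices to work in the orthonormal system $\vh_{-1}=\ve$, $\vh_0=\vh_{Q_0},\ldots,\vh_l=\vh_{Q_l}$. For $a<b$, the restriction of $\vh_a$ to $Q_b$ has norm at most $2^{(1+a-b)/2}$, which bounds $|\langle P_j\vh_a,\vh_b\rangle|$. Every node of the chain has $\eps\le\omega_j$. Hence the $(a,b)$ entry of $SP_jS^{-1}-P_j$ has modulus at most
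\[
2^{(1-|a-b|)/2}\bigl(e^{\delta\omega_j|a-b|}-1\bigr)\le\sqrt2\,\delta\omega_j|a-b|\bigl(e^{1/4}/\sqrt2\bigr)^{|a-b|}.
\]
Since $e^{1/4}<\sqrt2$, summing over the diagonals gives the first estimate.

For each leaf $Q$ we have $\norm{S\ve_Q}^2\ge e^{2\delta L}/2$. This is trivial if the tree is a single leaf. Otherwise it follows by taking the component of $\ve_Q$ along the Haar vector of its parent. Averaging over all sign matrices $J$, the mean of $\norm{SJ\ve}^2$ is
\[
\sum_{Q\text{ a leaf}}|\langle\ve,\ve_Q\rangle|^2\norm{S\ve_Q}^2\ge\tfrac12e^{2\delta L}.
\]
As $S^{-1}\ve=\ve$ and $e^{-1/2}/\sqrt2>2/5$, some $J$ satisfies the second estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Only the outer inequalities in \eqref{eq:main} need proof. If $E$ is empty they follow from Lemma~\ref{lem:2}, and if $X$ is a single point they are trivial. We exclude these cases.

Replacing $X$ by $e^{k_0}X$, for a positive integer $k_0$, deletes the first $k_0$ prices and shifts $N$ by $k_0$. Since the prices are at most $1$ and the constants $K_N,K_N^{\R}$ are non-decreasing in $N$, this affects only the value of $C$. So we may assume that the points of $E$ are more than $2$ apart. For $\xi\in E$, the two cones
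\[
\{z:0<|z-\xi|<1,\ |\im z|<\gamma|z-\xi|,\ \pm\re(z-\xi)>0\}
\]
miss $\partial X$. Each therefore lies in $X$ or misses $X$. They cannot both lie in $X$, since $\xi$ would then be an interior point by fact iii) of Section~\ref{sec:22}. When working at a given $\xi$, we translate and reflect so that $\xi=0$ and the left cone misses $X$. We then write $w_k=w_k(0)$.

\medskip
\emph{The upper bound.} Let $T\in\cT_N(X)$, and let $F$ be rational with $\norm{F}\le1$ on $X$. With $\ell_\xi$ denoting the Lagrange polynomials for the set $E$,
\[
F=\sum_{\xi\in E}F(\xi)\ell_\xi+\sum_{\xi\in E}(F-F(\xi))\ell_\xi.
\]
Since $\norm{T}\le\max_X|z|$, we have $\norm{\ell_\xi(T)}\le C$. It therefore suffices to bound $G(T)$, where $G=(F-F(\xi))\ell_\xi$ and $\xi=0$. This function vanishes on $E$. On $X$ it satisfies $\norm{G}\le C$, and $\norm{G(z)}\le C|z-\xi'|$ for every other $\xi'\in E$.

\emph{Step 1: the price of a question.} Put $\eps_k=w_k+e^{-k}$. We claim that there are points $x_k\in\{\pm e^{-k}\}$ such that
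\begin{equation}\label{eq:cut}
|z|^2+x_k^2\le e^{C\eps_k}|z-x_k|^2\qquad(z\in X).
\end{equation}
Because the left cone misses $X$, we have $|z|^2+e^{-2k}\le C|z+e^{-k}|^2$ on $X$. So it is enough to treat the case in which $\eps_k$ is below a small threshold depending on $X$.

Choose $\zeta\notin X$ with $|\zeta-ie^{-k}|<\eps_ke^{-k}$. Choose a form $q$ that is positive on $X$ and negative at $\zeta$. Then $c=q(0)>0$. Evaluating $q$ at a fixed non-zero point of $X$ gives $a\ge a_+-C(|b|+c)$, where $a_+=\max\{a,0\}$. Hence $q(\zeta)<0$ implies
\[
a_+|\zeta|^2+c\,(1-C|\zeta|^2)<|b|\,(2\eps_ke^{-k}+C|\zeta|^2).
\]
For small $\eps_k$ this gives $a_+e^{-2k}+c<C|b|\eps_ke^{-k}$. In particular $b\neq0$, and we may normalise so that $|b|=1$. Put $x_k=-be^{-k}$. For $z\in X$, the inequality $q(z)\ge0$ yields
\[
|z-x_k|^2\ge|z|^2+e^{-2k}-e^{-k}(a_+|z|^2+c)\ge(1-C\eps_k)(|z|^2+e^{-2k}).
\]
This proves \eqref{eq:cut}. Note that \eqref{eq:cut} forces $x_k\notin X$.

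Define
\[
u_k(z)=\frac{x_k}{x_k-z},\qquad v_k(z)=1-u_k(z)=\frac{z}{z-x_k}.
\]
These functions play the role of the answers yes and no to question $k$. Inequality \eqref{eq:cut} says that a certain form is non-negative on $X$. Applying fact ii) to the vector $(T-x_kI)^{-1}\x$ gives
\begin{equation}\label{eq:cutT}
\norm{u_k(T)\x}^2+\norm{v_k(T)\x}^2\le e^{C\eps_k}\norm{\x}^2,
\end{equation}
and the same holds for $T^*$. On $X$, \eqref{eq:cut} also gives
\begin{equation}\label{eq:uv}
|u_k(z)|\le C\min\{1,e^{-k}/|z|\},\qquad|v_k(z)|\le C\min\{1,e^k|z|\}.
\end{equation}
Since $u_k+v_k=1$, both are at most $1+Ce^{-|k-t|}$ in modulus when $|z|=e^{-t}$. Consequently any product containing at most one of $u_k,v_k$ for each $k$ is bounded by $C$ on $X$.

\emph{Step 2: a strategy gives a square function estimate.} Let $M=N$ if $N$ is finite. Otherwise choose a positive integer $M$ so large that $\norm{G(z)}\le e^M|z|$ on $X$. Fix an optimal strategy for the prices $w_1,\ldots,w_M$. For $0\le n\le M$, run it with the unknown equal to $n$. Let $g_n$ be the product of $u_k$ over the questions answered yes and of $v_k$ over those answered no. Apply \eqref{eq:cutT} at each node of the decision tree, working from the leaves to the root. Along any branch the $\eps_k$ sum to at most $s_N(X)+1$, so
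\begin{equation}\label{eq:sq}
\sum_{n=0}^M\norm{g_n(T)\x}^2\le Ce^{Cs_N(X)}\norm{\x}^2.
\end{equation}
The same holds for $g_n(T)^*=g_n(T^*)$. This use of repeated bisection is a multiplicative version of the Rademacher--Menshov argument.

\emph{Step 3: a rational partition of unity.} As in McIntosh's theory \cite{McI}, the two square function estimates will control the functional calculus once we have a suitable reproducing formula. Put
\[
\Pi_n=\prod_{k=1}^nu_k\prod_{k=n+1}^Mv_k,\qquad0\le n\le M.
\]
The factors of $g_n$ are among those of $\Pi_n$, so $|\Pi_n/g_n|\le C$ on $X$. The function
\[
\Pi_n^{-3}=\prod_{k\le n}(1-z/x_k)^3\prod_{k>n}(1-x_k/z)^3
\]
is a Laurent polynomial, bounded by $C$ on the circle $|z|=e^{-n}$. Let $r_n$ be the sum of its terms of degrees $0$, $1$ and $2$. Cauchy's estimates give $|r_n(z)|\le C(1+e^n|z|)^2$.

Now $\Pi_n^{-3}$ is a constant multiple of $z^{3n}\Pi_0^{-3}$. So $r_n\Pi_n^3$ equals $\Pi_0^3$ times the terms of $\Pi_0^{-3}$ of degrees $-3n$, $1-3n$ and $2-3n$. All terms of $\Pi_0^{-3}$ have degrees between $-3M$ and $0$. Therefore $\sum_nr_n\Pi_n^3=1$, and
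\begin{equation}\label{eq:rep}
G=\sum_{n=0}^Mg_nH_ng_n,\qquad H_n=G\,r_n\Pi_n\,(\Pi_n/g_n)^2.
\end{equation}
Each $H_n$ is rational, has no poles in $X$, and vanishes on $E$.

We check that $\norm{H_n(T)}\le C$. For $z\in X$,
\begin{equation}\label{eq:H}
\norm{H_n(z)}\le C\norm{G(z)}\cdot
\begin{cases}
(e^n|z|)^{-1}&\text{if }|z|\ge e^{-n},\\
e^n|z|&\text{if }|z|<e^{-n}\text{ and }n<M,\\
1&\text{if }|z|<e^{-n}\text{ and }n=M.
\end{cases}
\end{equation}
For the first case, apply \eqref{eq:uv} to the factors $u_nu_{n-1}u_{n-2}$ of $\Pi_n$ if $n\ge3$, and use the boundedness of $X$ if $n\le2$. For the second case use the factor $v_{n+1}$.

Consider a layer $X_j$. On its part with $|z|\ge1$, we have $\norm{H_n}\le C\norm{G}\le Ce^{-j}$. On its part with $|z|<1$, and for $j<N$, the modulus $|z|$ is comparable to $e^{-j}$, so \eqref{eq:H} gives $\norm{H_n}\le Ce^{-|j-n|}$. When $n=M<j$, which occurs only for $N=\infty$, this uses the choice of $M$. Finally, $\norm{H_n}\le C$ on the last layer if $N$ is finite. Lemma~\ref{lem:2} now gives $\norm{H_n(T)}\le C$. By \eqref{eq:sq}, \eqref{eq:rep} and the Cauchy--Schwarz inequality,
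\[
|\langle G(T)\x,\mathbf y\rangle|\le C\sum_n\norm{g_n(T)\x}\norm{g_n(T)^*\mathbf y}\le Ce^{Cs_N(X)}\norm{\x}\norm{\mathbf y}.
\]
Here $g_n(T)$ acts on each component of the block vectors. This proves the upper bound.

\medskip
\emph{The lower bound.} Since $s_{N+1}(X)\le s_N(X)+1$, it suffices to show, for each $\xi\in E$ and each finite $N$, that
\begin{equation}\label{eq:low}
K_{N+1}^{\R}(X)\ge C^{-1}\exp\bigl(s(w_1,\ldots,w_N)/C\bigr).
\end{equation}
Take $\xi=0$ as before. We may assume that some $w_k$ is positive, so that $ie^{-k}$ is an interior point of $X$. Then
\[
h(r)=\max\{x\ge0:(r,x)\in f(X)\text{ and }(r,-x)\in f(X)\}
\]
is concave on $[0,e^{-2k}]$, vanishes at $0$, and is positive elsewhere on this interval. Hence it is non-decreasing near $0$. After a further dilation by a power of $e$, it is concave and non-decreasing on $[0,1]$. For $t\ge0$ put $p(t)=e^th(e^{-2t})\in(0,1]$. Then
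\begin{equation}\label{eq:mono}
p(t)e^{-t}\text{ is non-increasing},\qquad p(t)e^t\text{ is non-decreasing},
\end{equation}
and
\begin{equation}\label{eq:in}
|z|=e^{-t}\ \text{ and }\ |\re z|\le p(t)|z|\quad\Longrightarrow\quad z\in X.
\end{equation}
Furthermore $w_k\le2p(k)$. This is clear if $p(k)=1$. Otherwise the upper half of the circle $|z|=e^{-k}$ contains points outside $X$ with $|\re z|$ arbitrarily close to $p(k)e^{-k}$.

\emph{Step 4: choosing the eigenvalues.} Call $k\in\{1,\ldots,N\}$ a \emph{level point} if $p(k')\le2p(k)$ for each neighbour $k'=k\pm1$ in $\{1,\ldots,N\}$. Let $t_0<\dots<t_m$ be the level points. There is at least one, namely a maximiser of $p$ on $\{1,\ldots,N\}$. For $1\le j\le m$, let $k_j$ minimise $p$ over the integers in $[t_{j-1},t_j]$, and put $\omega_j=p(k_j)$. We claim that
\begin{gather}
s(w_1,\ldots,w_N)\le2s(\omega_1,\ldots,\omega_m)+16,\label{eq:a}\\
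\sum_{j=1}^m\omega_j\,e^{-\dist(t,[t_{j-1},t_j])}\le Cp(t)\qquad(t\ge0).\label{eq:b}
\end{gather}

From a point that is not level, we can step to a neighbour where $p$ is more than twice as large, and continue until a level point is reached. So $p(k)\le2^{-\dist(k,\{t_0,\ldots,t_m\})}$. The sum of $p(k)$ over any one of the intervals $[1,t_0]$, $[t_{j-1},t_j]$, $[t_m,N]$ is therefore at most $4$. With the prices $p(k)$, first search optimally using only the questions $k_1\le\dots\le k_m$. The questions that remain undecided lie in at most two of these intervals, and asking all of them costs at most $8$. Together with $w_k\le2p(k)$, this proves \eqref{eq:a}.

For \eqref{eq:b}, an interval lying to the right of $t$ contributes at most $e^tp(t_{j-1})e^{-t_{j-1}}$. By \eqref{eq:mono} the first of these bounds is at most $p(t)$. They decrease geometrically, because $t_{j-1}$ is a level point:
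\[
p(t_j)e^{-t_j}\le p(t_{j-1}+1)e^{-t_{j-1}-1}\le(2/e)\,p(t_{j-1})e^{-t_{j-1}}.
\]
The intervals to the left of $t$ are handled symmetrically. An interval containing $t$ contributes at most $e\,p(t)$, again by \eqref{eq:mono}. This proves \eqref{eq:b}.

\emph{Step 5: the matrix.} Take $S$ and $J$ from Lemma~\ref{lem:3}, with $\delta$ a small absolute constant to be fixed shortly. Define
\[
\Lambda=\operatorname{diag}(e^{-t_0},\ldots,e^{-t_m}),\qquad T=iS\Lambda S^{-1}.
\]
Any diagonal matrix $\Theta=\operatorname{diag}(\theta_j)$ equals $\theta_0I+\sum_j(\theta_j-\theta_{j-1})P_j$. Hence
\begin{equation}\label{eq:abel}
\norm{S\Theta S^{-1}-\Theta}\le C\delta\sum_j\omega_j|\theta_j-\theta_{j-1}|.
\end{equation}
Taking $\Theta=\Lambda^{\pm1}$ shows that $\norm{T}\le1$ and $\norm{T^{-1}}\le e^{N+1}$ when $\delta$ is small.

Next fix $t\ge0$ and take $\Theta=2\arctan(e^t\Lambda)$. The derivative of $2\arctan e^\tau$ is at most $2e^{-|\tau|}$, so $|\theta_j-\theta_{j-1}|\le4e^{-\dist(t,[t_{j-1},t_j])}$. By \eqref{eq:b} and \eqref{eq:abel}, the matrix $S\Theta S^{-1}$ is within $C\delta p(t)$ of a Hermitian matrix. Therefore
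\[
\norm{(I\pm e^tT)(I\mp e^tT)^{-1}}=\norm{\exp(\pm iS\Theta S^{-1})}\le e^{C\delta p(t)}.
\]
Expanding the squares of the norms $\norm{(I\pm e^tT)\x}$, we obtain for every unit vector $\x$
\[
2e^t|\re\langle T\x,\x\rangle|\le\tanh(C\delta p(t))\bigl(1+e^{2t}\norm{T\x}^2\bigr).
\]
Now choose $t$ so that $e^{-t}=\norm{T\x}$. The points $z$ of the SRG generated by $\x$ then satisfy $|\re z|\le C\delta p(t)|z|$. Fix $\delta$ small enough that also $C\delta\le1$. By \eqref{eq:in}, $\SRG(T)\subseteq X$. The other points of $E$ have modulus greater than $2$, so $T\in\cT_{N+1}(X)$.

\emph{Step 6: the function.} For $0\le\eta<1/2$ let
\begin{equation}\label{eq:psi}
\psi_\eta(z)=\Bigl(\frac{z+\eta}{z+1/2}\Bigr)^{1/2}.
\end{equation}
This function is holomorphic, with positive real part, off the interval $[-1/2,-\eta]$. For $\eta>0$ that interval misses $X$. The points $\psi_0(ie^{-k})$, $k\ge1$, lie in the sector $|\arg z|\le\pi/4$, and the ratios of their successive moduli are bounded by a constant less than $1$. By Carleson's theorem \cite[Chapter~VII]{Gar}, such a sequence is interpolating for the bounded holomorphic functions on the right half-plane. So there is such a function $\Psi$ with
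\[
|\Psi|\le C,\qquad\Psi(\psi_0(ie^{-t_j}))=J_{jj}\quad(0\le j\le m).
\]
For $\eta>0$, the function $F_\eta=\Psi\circ\psi_\eta$ is holomorphic near $X$ and bounded by $C$. As $\eta\to0$, we have $F_\eta(T)\to SJS^{-1}$. By Lemma~\ref{lem:3} and \eqref{eq:a},
\[
\norm{SJS^{-1}}\ge C^{-1}\exp\bigl(\delta s(w_1,\ldots,w_N)/8\bigr).
\]

It remains to pass to real data. The matrix $A=S\Lambda S^{-1}$ is real, and $\left[\begin{smallmatrix}0&-A\\A&0\end{smallmatrix}\right]$ is unitarily equivalent to $T\oplus\overline T$. This matrix lies in $\cT_{N+1}(X)$, since $\SRG(\overline T)=\SRG(T)$ and $f(X)$ is convex. Approximate $F_\eta$ by a rational function $F$, and write $F=F_1+iF_2$, where $F_1$ and $F_2$ have real coefficients. By the symmetry of $X$, both are bounded on $X$ by $\max_X|F|$. One of them retains at least half of the norm. This proves \eqref{eq:low}.
\end{proof}

\subsection{Piecewise smooth regions}\label{sec:32}

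Regions that arise in applications are usually described by polynomial inequalities, and some of them are tangent to the real axis. For such regions the criterion can be read from a picture. Call a region \emph{piecewise smooth} if $E$ is finite and, near each $\xi\in E$, the boundary is a finite union of arcs starting at $\xi$, each of class $C^{1,\alpha}$ in arc length for some $\alpha>0$. Every semialgebraic region with more than one point is of this kind. Indeed $E$ contains no interval, by fact iii), and the boundary arcs have Puiseux expansions.

\begin{theorem}\label{thm:2}
Let $X$ be a piecewise smooth region with more than one point. Then $X$ is a Crouzeix region if and only if, at every $\xi\in E$, at least one boundary arc is perpendicular to $\R$ and no boundary arc is tangent to $\R$. If this condition fails, then $K_\infty^{\R}(X)=\infty$.
\end{theorem}

For example, the sector $\{z:|z|\le1,\ |\arg z|\le\beta\}$ is a region for $\pi/2\le\beta<\pi$, and in this range it is a Crouzeix region only when $\beta=\pi/2$. The cardioid $\{z:2|z|^2\le|z|+\re z\}$, which describes compositions of two firmly nonexpansive operators \cite{HRY2}, is not a Crouzeix region, because of its cusp at the origin.

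\begin{proof}
Suppose first that no arc is tangent to $\R$, so that $X$ is transversal. If an arc at $\xi$ is perpendicular to $\R$, then $w_k(\xi)=O(e^{-\alpha k})$. These prices are summable, so their search cost is bounded.

If no arc at $\xi$ is perpendicular, then a small cone about the upward vertical at $\xi$ misses $\partial X$. The geodesic from $\xi$ to another point of $X$ lies in $X$ and leaves $\R$ at a right angle. So this cone meets $X$, and hence lies in $X$. Then $w_k(\xi)$ is bounded away from zero for large $k$, and the search cost is unbounded. Theorem~\ref{thm:1} settles both cases.

Now suppose that some arc is tangent to $\R$. We may assume that it leaves $\xi=0$ in the direction of the negative real axis. No interval $[-r,0]$ lies in $X$, since otherwise the arc would enter the interior of $X$ by fact iii). As $E$ is finite, after a dilation we have $[-1/2,0)\cap X=\emptyset$.

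By the convexity of $f(X)$, the set $X$ meets each upper semicircle $|z|=r$ in a connected set. For small $r$ this set contains a point with argument close to $\pi$, from the tangent arc. It also contains a point with argument close to $\pi/2$, from a geodesic as above. Thus for every $\eps>0$, the region $X$ contains all sufficiently small $z$ in the set
\[
\Sigma_\eps=\{z:2\pi/3\le|\arg z|\le\pi-\eps\}.
\]

Given $\kappa>1$, let $A=\left[\begin{smallmatrix}0&-\kappa\\1/\kappa&0\end{smallmatrix}\right]$. Its eigenvalues are $\pm i$, so its SRG is a compact set that misses $\R$. For $\beta$ large, $\SRG(A-\beta I)$ lies in some $\Sigma_\eps$. Hence $T=y(A-\beta I)$ belongs to $\cT(X)$ for all small $y>0$. Its eigenvalues are $z_0=y(i-\beta)$ and $\overline{z_0}$.

With $\psi_\eta$ as in \eqref{eq:psi}, write $\psi_0(z_0)=\lambda e^{i\phi}$ with $\lambda>0$. For small $y$ we have $\pi/4\le\phi<\pi/2$. For $\eta>0$ the function $F_\eta=(\psi_\eta-\lambda)/(\psi_\eta+\lambda)$ is holomorphic near $X$ and bounded by $1$. As $\eta\to0$, its values at $z_0$ and $\overline{z_0}$ tend to $\pm i\tan(\phi/2)$. Therefore $F_\eta(T)\to\tan(\phi/2)A$, which has norm at least $\kappa\tan(\pi/8)$. Since $\kappa$ is arbitrary, passing to real rational functions as in Step~6 shows that $K_\infty^{\R}(X)=\infty$.
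\end{proof}

\section{Conclusions}

For a transversal region, Crouzeix's inequality holds uniformly over the associated class of linear operators exactly when a binary search problem determined by the region has bounded cost. A cheap strategy yields a square function estimate, and the absence of one yields real matrices that violate the inequality. For piecewise smooth regions the criterion reduces to the angles at which the boundary meets the real axis. We have not treated regions with infinitely many real boundary points, or tangential approach without smoothness. Nor have we determined the sharp constants in the exponents of \eqref{eq:main}.

\end{document}
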